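# HOROCYCLE CLASSIFIERS AND THE DISTORTION OF HYPERBOLIC TREE EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A horocycle neuron can be used to recognize a subtree of a tree embedded in hyperbolic space. We ask how faithful the embedding can be if this works for every subtree. For every weighted tree, the least distortion over all dimensions equals the Euclidean distortion, up to a universal additive constant. For the complete binary tree of height $h$ in dimension $n$, the least distortion is $2(h-n\log_2h)_++o(h)$, uniformly in $n$. In fixed dimension, an F1 score of $1-2^{-k}$ with $k\le h$ costs distortion $(2+o(1))k$. Without the classification requirement, distortion $1+\epsilon$ is possible in the hyperbolic plane.

## 1 INTRODUCTION

Hyperbolic spaces are used to represent hierarchies because they can preserve tree distances (Nickel & Kiela, 2017; Sala et al., 2018). Every finite weighted tree embeds in $\mathbf H^2$ with distortion arbitrarily close to one (Sarkar, 2011). This is impossible in Euclidean space, whatever the dimension (Bourgain, 1986).

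A standard test of a hyperbolic classifier is to decide which embedded nodes descend from a given node (Ganea et al., 2018). Anonymous (2020) introduces the horocycle neuron on the Poincaré ball,

$$y\mapsto\rho(\lambda\langle y,\omega\rangle_H+b),\qquad \langle y,\omega\rangle_H=\frac12\ln\frac{1-|y|^2}{|y-\omega|^2},\qquad\omega\in S^{n-1}.$$

That paper obtains high F1 scores on this test from a single feature. For a node embedded at $x$, the feature is $\langle y/s,x/|x|\rangle_H$, with $s\in[1,1.5]$. Its explanation is that a horocycle separates the subtree from the other nodes.

We thus have two descriptions of a good embedding: it preserves distances, and horocycles cut out its subtrees. *Can one embedding do both?*

We show that the two requirements conflict, and we measure the conflict. If horocycles cut out all subtrees and the dimension is unrestricted, negative curvature improves on Euclidean distortion by at most an additive constant (Theorem 2). In fixed dimension, such an embedding of a binary tree is asymptotically no better than making all distances equal (Theorem 3). Approximate classification is much cheaper: the error decays exponentially in the allowed distortion, and we find the exponent (Theorem 4). Finally, tuning $s$ removes the conflict for binary trees, because the decision boundaries for $s>1$ are not horocycles (Proposition 1).

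## 2 RELATED WORK

**Horocycle classifiers** The representation theorems of Anonymous (2020) and Sonoda et al. (2022) concern networks of unbounded width on a given hyperbolic domain. Fan et al. (2023) construct a horospherical support vector machine and exhibit a perfectly separated subtree of a balanced tree. Zhang et al. (2026) also picture horoballs as enclosing descendants. Doorenbos et al. (2023) argue from experiments that a single horosphere is often insufficient. We know of no earlier distortion bound that uses the accuracy of such classifiers. Our lower bounds apply to all embeddings and all choices of horocycles.

**Tree embeddings** The complete binary tree of height $h$ has Euclidean distortion $\Theta(\sqrt{\log h})$ (Bourgain, 1986). Every $N$-vertex weighted tree has Euclidean distortion $O(\sqrt{\log\log N})$ (Matoušek, 1999). Lee et al. (2009) determine the Euclidean distortion of each tree up to a constant factor, and we use their results. Our planar construction modifies that of Sarkar (2011), in which geodesics separate subtrees.

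**Horospherical convexity** A compact intersection of horoballs is within bounded distance of a ball (Borisenko & Miquel, 1999). Criscitiello & Kim (2025) study this kind of convexity in optimization. We combine this roundness with the exponential cost of travelling around a ball (Bridson & Haefliger, 1999, III.H). Both principles are classical, and we prove the forms we need.

## 3 HYPERBOLIC SPACES AND TREES

**Horocycles** Let $d$ be the distance on $\mathbf H^n$, $n\ge2$, with curvature $-1$. Put $q_\omega=e^{-2\langle\cdot,\omega\rangle_H}$. A *horoball* is a set $\{q_\omega\le t\}$ with $t>0$, and its boundary is a *horocycle*. Horoballs are convex, and $\ln q_\omega$ is 1-Lipschitz. A point at distance $r$ from the origin and at angle $\phi$ from $\omega$ has

$$q_\omega=e^{-r}+2\sinh r\,\sin^2(\phi/2).\tag{1}$$

**Distances** Two points at distances $r,r'$ from a center, subtending an angle $\phi$, satisfy

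$$\sinh^2\frac d2=\sinh^2\frac{r-r'}2+\sinh r\sinh r'\sin^2\frac\phi2.\tag{2}$$

Both $u=q_\omega$ and $u=\cosh d(z,\cdot)$ satisfy $u''=u$ along unit-speed geodesics. If $c$ is the midpoint of $x$ and $y$, it follows that

$$u(x)+u(y)=2\cosh\big(d(x,y)/2\big)\,u(c).\tag{3}$$

We also use the elementary inequalities

$$e^a\sinh b\le\sinh(a+b),\qquad a\le\sinh a\le e^a\min(1,a)\qquad(a,b\ge0).\tag{4}$$

**Trees** Trees are finite and rooted, with positive edge weights and path metric $d_T$. We identify a tree with its vertex set. The subtree $T_v$ consists of $v$ and its descendants, and $x\wedge y$ is the lowest common ancestor of $x$ and $y$. The complete binary tree of height $h$ with unit weights is $B_h$.

**Distortion** The distortion of an injective map $f$ is the least $D$ such that

$$\sigma d_T(x,y)\le d(f(x),f(y))\le D\sigma d_T(x,y)$$

for some $\sigma>0$ and all $x,y$. Since $\sigma$ is free, fixing the curvature is no restriction. Let $\mathcal D_E(T)$ be the least distortion of $T$ in Hilbert space. Let $b(T)$ be the largest $h\ge0$ such that $B_h$ embeds in $T$ with distortion less than $5/4$. Throughout, $C$ denotes an absolute constant that may change from line to line.

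The following is a consequence of Theorems 1.2 and 1.4 of Lee et al. (2009).

**Theorem 1** (Lee, Naor and Peres). *Every weighted tree satisfies $\mathcal D_E(T)\le C\sqrt{1+b(T)}$. Subdividing its edges increases $\mathcal D_E(T)$ by at most an absolute factor.*

## 4 SUBTREE CLASSIFIERS

**Separating embeddings** Given an injective $f:T\to\mathbf H^n$, a *horocycle classifier* predicts a set $S\subset T$ that is the preimage of a horoball or of its complement. We call $f$ *separating* if $T_v$ is such a set for every non-root vertex $v$. Equivalently, the two sides of every edge are separated by a horocycle. Define

$$\mathcal D_n(T)=\inf\{\text{distortion of }f:\ f:T\to\mathbf H^n\text{ is separating}\},\qquad\mathcal D_\infty(T)=\inf_n\mathcal D_n(T).$$

Horoballs of $\mathbf H^n$ extend to $\mathbf H^{n+1}$, so $\mathcal D_n(T)$ is nonincreasing in $n$.

**F1 score** The score of a prediction $S$ for $T_v$ is

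$$F_1=1-\frac{|S\triangle T_v|}{|S|+|T_v|}.$$

Making at most $\eta|T_v|$ errors gives $F_1\ge1-\eta$. Conversely, if $F_1\ge1-\eta$ and $\eta\le1/2$, then there are at most $4\eta|T_v|$ errors.

## 5 REPRESENTATIONAL POWER

Our first result determines the cost of separation for every tree.

**Theorem 2.** *For every weighted tree $T$,*

$$\mathcal D_E(T)-C\le\mathcal D_\infty(T)\le\mathcal D_E(T).$$

The constant cannot be zero. The star with three unit edges has $\mathcal D_E>1$, whereas placing its leaves symmetrically on a large hyperbolic circle shows that $\mathcal D_2=1$.

The lower bounds rest on the following lemma, proved in A.2. It finds a subtree of almost full height whose entire image is hardly wider than the longest edge.

**Lemma 1.** *Let $f:B_h\to\mathbf H^n$ be separating, with adjacent vertices mapped to points at distance at most $L$. For each integer $0\le k\le h-2$, some vertex $v$ of depth $k+2$ satisfies*

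$$\sinh\frac{\operatorname{diam}f(T_v)}2\le96h\,e^{2^{-k}hL}\sinh\frac L2.$$

We sketch the lower bound of Theorem 2; the full proof is in A.4. Suppose $T$ has a separating embedding of distortion $D$. At small scales, hyperbolic space is almost Euclidean. At larger scales, Lemma 1 limits the binary trees in $T$ to height $O(D)$, so Theorem 1 handles those scales with Lipschitz constant $O(\sqrt D)$. The orthogonal sum of the two resulting maps has distortion $\sqrt{D^2+O(D)}=D+O(1)$.

The cost is much higher when the dimension is restricted.

**Theorem 3.** *Uniformly for $n,h\ge2$,*

$$\mathcal D_n(B_h)=2(h-n\log_2h)_++O\big(\log h+n\sqrt{\log h}\big).$$

Making all distances equal gives distortion $2h$. For fixed $n$, no separating embedding improves on this by more than $O(\log h)$. If $n\sim\alpha h/\log_2h$, then $\mathcal D_n(B_h)/h\to2(1-\alpha)_+$. Hence $h/\log_2h$ is the sharp dimension threshold for distortion $o(h)$.

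The lower bound (A.5) combines Lemma 1 with a volume count. For the upper bound (A.6), we draw the tree on one horocycle and perturb it until it is separating.

## 6 THE SUBTREE CLASSIFICATION TASK

Experiments report F1 scores and do not require exact separation. The next theorem shows that high scores are compatible with moderate distortion, and gives the rate of exchange.

**Theorem 4.** *Let $2\le k\le h$ and $\epsilon>0$.*

*(a) There is an embedding $f:B_h\to\mathbf H^2$ of distortion at most $2k+6+\epsilon$ such that, for every non-root $v$, thresholding the feature $\langle\cdot,f(v)/|f(v)|\rangle_H$ classifies $T_v$ with $F_1\ge1-2^{-k}$.*

*(b) If an embedding of $B_h$ in $\mathbf H^n$ admits horocycle classifiers with $F_1\ge1-2^{-k}$ for all non-root $v$, then its distortion is at least $2k-Cn\ln k$.*

*(c) Suppose $k\ge Cn\ln k$. If this score is required only for vertices of depths $1,\dots,k$, the distortion is still at least $k/C$.*

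Part (c) involves only subtrees with at least $2^{h-k}$ vertices. The obstruction therefore persists when only large subtrees are tested.

The experiment of Anonymous (2020) also tunes the parameter $s$ for each subtree. The level sets of $y\mapsto\langle y/s,\omega\rangle_H$ are Euclidean spheres through $s\omega$. For $s>1$, those that enter the unit ball cross its boundary, so they are not horocycles. This changes the answer.

**Proposition 1.** *For all $h\ge1$ and $\epsilon>0$, there is an embedding $f:B_h\to\mathbf H^2$ of distortion at most $1+\epsilon$ with the following property. For every non-root $v$, there is $s\in(1,1+\epsilon)$ such that thresholding $y\mapsto\langle y/s,f(v)/|f(v)|\rangle_H$ classifies $T_v$ exactly.*

The proofs are in A.7 and A.8.

## 7 CONCLUSION

Horocycles can cut out every subtree only at the price of essentially Euclidean distortion, and in fixed dimension the price for a binary tree is asymptotic to its diameter. Our results concern worst-case distortion. They are asymptotic and give no numerical bound for WordNet. For fixed $n$, the exact second-order term of $\mathcal D_n(B_h)$ remains open.

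## REFERENCES

Anonymous. Laplacian eigenspaces, horocycles and neuron models on hyperbolic spaces. Manuscript under double-blind review, 2020.

A. Borisenko and V. Miquel. Total curvatures of convex hypersurfaces in hyperbolic space. *Illinois J. Math.*, 43:61–78, 1999.

J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.*, 56:222–230, 1986.

M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

C. Criscitiello and J. Kim. Horospherically convex optimization on Hadamard manifolds, Part I: Analysis and algorithms. arXiv:2505.16970, 2025.

L. Doorenbos, P. Márquez-Neila, R. Sznitman, and P. Mettes. Hyperbolic random forests. arXiv:2308.13279, 2023.

X. Fan, C.-H. Yang, and B. C. Vemuri. Horospherical decision boundaries for large margin classification in hyperbolic space. In *NeurIPS*, 2023.

J. Faraut and K. Harzallah. Distances hilbertiennes invariantes sur un espace homogène. *Ann. Inst. Fourier*, 24(3):171–217, 1974.

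O.-E. Ganea, G. Bécigneul, and T. Hofmann. Hyperbolic neural networks. In *NeurIPS*, 2018.

J. R. Lee, A. Naor, and Y. Peres. Trees and Markov convexity. *Geom. Funct. Anal.*, 18:1609–1659, 2009. Theorem numbers refer to arXiv:0706.0545.

J. Matoušek. On embedding trees into uniformly convex Banach spaces. *Israel J. Math.*, 114:221–237, 1999.

M. Nickel and D. Kiela. Poincaré embeddings for learning hierarchical representations. In *NeurIPS*, 2017.

F. Sala, C. De Sa, A. Gu, and C. Ré. Representation tradeoffs for hyperbolic embeddings. In *ICML*, 2018.

R. Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. In *Graph Drawing*, 2011.

S. Sonoda, I. Ishikawa, and M. Ikeda. Fully-connected network on noncompact symmetric space and ridgelet transform based on Helgason-Fourier analysis. In *ICML*, 2022.

Y. Zhang, N. Sebe, and Z. Chen. Klein neural networks++. arXiv:2611.40824, 2026.

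## A APPENDIX

### A.1 Horoballs and shells

Balls $B(c,r)$ are closed, and are empty if $r<0$. A *shell of width $w$* is a set $\{z:R\le d(c,z)\le R+w\}$ with $R\ge0$.

**Lemma 2.** *Let $A\subset\mathbf H^n$ be finite with diameter $\Delta$. Let $x,y\in A$ be at distance $\Delta$, with midpoint $c$.*

*(a) $A\subset B(c,\Delta/2+\ln2)$.*

*(b) Every horoball containing $x$ and $y$ contains $B(c,\Delta/2-\ln2)$.*

*(c) Suppose two horoballs meet $A$ in disjoint nonempty sets $A_1,A_2$, each of diameter at least $\Delta'$. Then $A$ lies in a shell of width $\Delta-\Delta'+4\ln2$.*

*Proof.* For $z\in A$, (3) gives

$$\cosh d(z,c)\le\frac{\cosh\Delta}{\cosh(\Delta/2)}\le e^{\Delta/2},\tag{5}$$

which proves (a). If $q_\omega(x),q_\omega(y)\le t$, then (3) gives $q_\omega(c)\le2te^{-\Delta/2}$. Since $\ln q_\omega$ is 1-Lipschitz, (b) follows.

For (c), let $A_i$ have diameter $\Delta_i$, and let $c_i$ be the midpoint of a diametral pair. By (3) and (5),

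$$\cosh(\Delta_i/2)\cosh d(c,c_i)\le e^{\Delta/2},$$

so $d(c,c_i)\le(\Delta-\Delta_i)/2+2\ln2$. By (b), both horoballs contain $B(c,\Delta'-\Delta/2-3\ln2)$. No point of $A$ lies in both horoballs, so $A$ misses this ball. Now apply (a). □

**Lemma 3.** *If $z_0,\dots,z_N$ lie in a shell of width $w$ and $d(z_i,z_{i+1})\le L$ for all $i$, then*

$$\sinh\frac{d(z_0,z_N)}2\le3Ne^w\sinh\frac L2.$$

*Proof.* Let $R$ be the inner radius. If $R<1$, then $d(z_0,z_N)\le\min(2w+2,NL)$, and (4) gives the claim.

Suppose $R\ge1$. By (2), each step subtends an angle $\phi_i$ with $\sin(\phi_i/2)\le\sinh(L/2)/\sinh R$. By the triangle inequality for chords, the angle $\phi$ between the endpoints satisfies $\sin(\phi/2)\le N\sinh(L/2)/\sinh R$. The radii of the endpoints differ by at most $\min(w,NL)$. Thus (2) and (4) give

$$\sinh\frac{d(z_0,z_N)}2\le\Big(e^{w/2}+\frac{\sinh(R+w)}{\sinh R}\Big)N\sinh\frac L2.$$

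Finally, $\sinh(R+w)\le2e^w\sinh R$. □

### A.2 Proof of Lemma 1

Put $Y=96h\sinh(L/2)$. Fix a diametral pair of $f(B_h)$. There are four vertices of depth two, so one of them, $u$, is such that $f(T_u)$ misses this pair.

Suppose first that some $v\in T_u$ of depth at most $k+2$ is classified by the complement of a horoball. That horoball contains the diametral pair. By Lemma 2(a,b), $f(T_v)$ lies in a shell of width $2\ln2$. Paths in $T_v$ have at most $2h$ edges, so Lemma 3 gives $\sinh(\operatorname{diam}f(T_v)/2)\le Y$. Any vertex of $T_v$ of depth $k+2$ then satisfies the conclusion.

Otherwise, all these subtrees are classified by horoballs. Set $v_0=u$, and let $v_{i+1}$ be a child of $v_i$ whose subtree has the smaller image diameter. Write $\Delta_i=\operatorname{diam}f(T_{v_i})$ and $y_i=\sinh(\Delta_i/2)$. For $i<k$, Lemmas 2(c) and 3 give

$$y_i\le Ye^{\Delta_i-\Delta_{i+1}}.$$

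Together with (4), this yields

$$y_{i+1}^2\le e^{-(\Delta_i-\Delta_{i+1})}y_i^2\le Yy_i.$$

Hence $y_k/Y\le(y_0/Y)^{2^{-k}}$. Since $y_0\le\sinh(hL)\le hLe^{hL}\le Ye^{hL}$, the vertex $v_k$ satisfies the conclusion. □

### A.3 Perturbing a map into a horocycle

**Lemma 4.** *Let $g:T\to\mathbf R^m$ be injective. There are separating maps $f_\epsilon:T\to\mathbf H^{m+2}$ such that, for all $x,y$,*

$$\lim_{\epsilon\to0}d(f_\epsilon(x),f_\epsilon(y))=2\sinh^{-1}\big(|g(x)-g(y)|/2\big).$$

*Proof.* Use the half-space model with coordinates $(z,u,t)\in\mathbf R^m\times\mathbf R\times(0,\infty)$. Number the vertices $j(x)=1,2,\dots$ in depth-first order, and put

$$f_\epsilon(x)=\big(g(x),\ \epsilon j(x),\ 1-\epsilon^3j(x)^2\big).$$

The limit follows from the distance formula on $\{t=1\}$.

Each subtree has the form $T_v=\{x:a<j(x)<b\}$, where $a,b\in\mathbf Z+\frac12$ are positive. Put $u_0=2/((a+b)\epsilon^2)$. The sublevel sets of

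$$Q(z,u,t)=\frac{|z|^2+(u-u_0)^2+t^2}{u_0^2\,t}$$

are horoballs. Expanding in $\epsilon$ gives

$$Q(f_\epsilon(x))=1-ab\epsilon^3+(j(x)-a)(j(x)-b)\epsilon^3+O(\epsilon^4).$$

For small $\epsilon$, the preimage of $\{Q\le1-ab\epsilon^3\}$ is therefore $T_v$. □

### A.4 Proof of Theorem 2

For the upper bound, take a Euclidean embedding $g$ of $T$, apply Lemma 4 to $\delta g$, and let $\delta\to0$.

For the lower bound, let $f:T\to\mathbf H^n$ be separating with distortion $D$. Rescale the weights so that

$$d_T(x,y)\le d(f(x),f(y))\le D\,d_T(x,y).$$

**Rounding the tree** Put $\tau=1/(8\sqrt D)$. Let $r(x)$ be the distance from the root to $x$, and put $r'(x)=\tau\lfloor r(x)/\tau\rfloor$. Give the edge from $x$ to a child $y$ the weight $r'(y)-r'(x)$, and contract the edges of weight zero. Call the resulting tree $T'$, and write $[x]$ for the class of $x$. Its edges have weight at least $\tau$. Since $d_{T'}([x],[y])=r'(x)+r'(y)-2r'(x\wedge y)$, we have

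$$|d_{T'}([x],[y])-d_T(x,y)|\le2\tau.\tag{6}$$

**Binary trees in $T'$** We claim that $b(T')\le CD$. Let $h\ge16$, and suppose $g:B_h\to T'$ multiplies every distance by a factor in $[\sigma,5\sigma/4]$. Then $\sigma\ge4\tau/5$. Choose a representative of each class $g(x)$, and let $F(x)$ be its image under $f$.

We check that $F$ is separating. Fix an edge $uv$ of $B_h$. Regard the edges of $T'$ as closed segments, and let $z$ be the midpoint of the path $[g(u),g(v)]$. Any other edge $xy$ of $B_h$ has an endpoint, say $x$, at distance at least two from $u$ or from $v$. Thus

$$d_{T'}(g(x),z)\ge2\sigma-\tfrac58\sigma>\tfrac54\sigma,$$

so $[g(x),g(y)]$ misses $z$. Choose an edge $e$ of $[g(u),g(v)]$ that contains $z$. The two sides of $uv$ are then mapped to opposite sides of $e$. Since $e$ comes from an edge of $T$, a horocycle separates their images under $F$.

By (6), $F$ maps adjacent vertices to points at distance at most $L=4D\sigma$. Apply Lemma 1 with $k=\lceil\log_2h\rceil$. By (4), some subtree of height at least $h/2$ has image diameter at most $3L+2\ln(96h)$. By (6), this diameter is at least $h\sigma-2\tau\ge(h-3)\sigma$. Dividing by $\sigma\ge1/(10\sqrt D)$ gives

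$$h-3\le12D+20\sqrt D\,\ln(96h).$$

Since $\ln(96h)\le C\sqrt h$, it follows that $h\le CD$.

**Large distances** Let $\pi(x)$ be the point on the path in $T'$ from the root to $[x]$ whose distance from the root is $(r(x)-\tau)_+$. If $y$ is a child of $x$, then $\pi(x)$ and $\pi(y)$ lie on one path from the root, at distance at most $r(y)-r(x)$. So $\pi$ is 1-Lipschitz. Also $\pi(x)$ is within $\tau$ of $[x]$, so (6) gives

$$d_{T'}(\pi(x),\pi(y))\ge d_T(x,y)-4\tau.$$

Subdivide $T'$ at the points $\pi(x)$. By Theorem 1 and the claim, the subdivided tree has a noncontracting, $C\sqrt D$-Lipschitz map $G$ into Hilbert space. Then $\Psi=2G\circ\pi$ is $C\sqrt D$-Lipschitz, and

$$|\Psi(x)-\Psi(y)|\ge d_T(x,y)\qquad\text{whenever }d_T(x,y)\ge8\tau=D^{-1/2}.\tag{7}$$

**Small distances** We use the classical positive definiteness of $1/\cosh d$ (Faraut & Harzallah, 1974). In the Klein model, the Hilbert-space-valued map

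$$\Phi(z)=\sqrt{1-|z|^2}\,(1,z,z^{\otimes2},\dots)$$

satisfies $\langle\Phi(z),\Phi(z')\rangle=1/\cosh d(z,z')$. Write $d=d(z,z')$. From $1+d^2/2\le\cosh d\le e^{d^2/2}$ we obtain

$$\frac{d^2}{1+d^2/2}\le|\Phi(z)-\Phi(z')|^2\le d^2.\tag{8}$$

Consider the orthogonal sum $(\Phi\circ f)\oplus\Psi$. It multiplies squared distances by at most $D^2+CD$. It multiplies them by at least $(1+1/(2D))^{-1}$: use (7) when $d_T\ge D^{-1/2}$, and otherwise use (8), whose left side increases with $d$. Therefore

$$\mathcal D_E(T)^2\le(D^2+CD)\Big(1+\frac1{2D}\Big),$$

which gives $\mathcal D_E(T)\le D+C$. □

### A.5 Proof of Theorem 3: the lower bound

**Lemma 5.** *Let $p$ exceed a sufficiently large absolute constant, and let $K\ge1$ and $\sigma,X>0$. Suppose a map $B_p\to\mathbf H^n$ multiplies all distances by at least $\sigma$, and its image diameter $\Delta$ satisfies*

$$\sinh(\Delta/2)\le Kp\sinh(\sigma X/2).$$

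*Then*

$$X\ge2p-2n\Big(1+C\frac{\ln\ln p}{\ln p}\Big)\log_2(Kp).$$

*Proof.* Put $G=p-X/2$ and $z=p/n$. We may assume $G>0$ and $z\ge\log_2p$, since the claim is otherwise immediate. As $\Delta\ge2p\sigma$, the hypothesis and (4) give

$$e^{\sigma G}\le Kp.\tag{9}$$

Choose one leaf below each vertex of depth $p-n$, and put $\delta=\min(1,n\sigma)\le\Delta$. The balls of radius $\delta/2$ about the images of these $2^{p-n}$ leaves are disjoint. By Lemma 2(a), they lie in a ball of radius

$$R=\min(\Delta,\Delta/2+\ln2)+\delta/2,$$

and $\sinh R\le C\sinh(\Delta/2)$. The volume of a ball of radius $r$ is proportional to $\int_0^r\sinh^{n-1}t\,dt$, which lies between $r^n/n$ and $(\sinh r)^n/n$. Comparing volumes and using (4) and (9),

$$2^z\le\frac{C\sinh(\Delta/2)}\delta\le CKp\,e^{\sigma(p-G)}\frac{\min(1,p\sigma)}{\min(1,n\sigma)}\le Cz\,(Kp)^{p/G}.$$

It follows that

$$G\le\frac{n\log_2(Kp)}{1-z^{-1}\log_2(Cz)}.$$

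Since $z\ge\log_2p$, this proves the lemma. □

Now let $f:B_h\to\mathbf H^n$ be separating, with distortion $D$ and longest edge image $L$. We may assume that $h$ is large and $D\le2h$. Apply Lemma 1 with $k=\lceil2\log_2h\rceil$. By (4), it gives a subtree of height $p=h-k-2\ge h/2$ whose image diameter satisfies

$$\sinh(\Delta/2)\le192p\,\sinh\big((1+2/h)L/2\big).$$

Lemma 5 applies with $\sigma=L/D$ and $X=(1+2/h)D\le D+4$. We conclude that

$$D\ge2h-2n\log_2h-O(\log h+n\log\log h).\qquad\square$$

### A.6 Proof of Theorem 3: the upper bound

In A.7 we show that $\mathcal D_2(B_h)\le2h$. This covers bounded $h$ and $n\le3$. By monotonicity in $n$, it remains to treat large $h$ and $4\le n\le h/\log_2h$. Put

$$m=n-3,\qquad a=\lceil\sqrt{\log_2h}\,\rceil,\qquad\beta=2^{-a-3},\qquad\kappa=\frac{\ln(1/\beta)}{am}.$$

**Encoding the branches** By volume comparison, the unit ball of $\mathbf R^m$ contains $2^{am}$ points at mutual distance at least $2^{-a}=8\beta$. Index them as $e(w)$ by binary words $w$ of length $am$.

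Regard a vertex $x$ as a binary word of length $t_x$. Pad it with infinitely many zeros, divide it into blocks $w_0,w_1,\dots$ of length $am$, and put $\xi(x)=\sum_j\beta^je(w_j)$. Then $|\xi(x)|\le2$. If two padded words first differ in block $j$, their images are at distance between $\beta^{j+1}$ and $4\beta^j$. So if they first differ at letter $i+1$,

$$\beta e^{-\kappa i}\le|\xi(x)-\xi(y)|\le4\beta^{-1}e^{-\kappa i}.\tag{10}$$

**Spreading the branches** Define

$$\psi(t)=\kappa^{-1}\ln(1+\kappa e^{\kappa t}),\qquad E=e^{\kappa h}/\psi(h),\qquad\gamma(x)=\psi(t_x)\xi(x).$$

We have $0\le\psi'\le1$ and $\psi(t)\le e^{\kappa t}$. Since $\ln(1+y)/y$ decreases, we also have $\psi(t)\ge e^{\kappa t}/E$ for $t\le h$. By (10), $\gamma$ changes along an edge by at most $2+4/\beta\le M:=5/\beta$. For distinct vertices of equal depth, (10) gives

$$|\gamma(x)-\gamma(y)|\ge(\beta/E)\,e^{\kappa d_T(x,y)/2}.$$

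If $t_x<t_y$, choose a descendant $x'$ of $x$ of depth $t_y$ with $x'\wedge y=x\wedge y$. Then

$$M(t_y-t_x)+|\gamma(x)-\gamma(y)|\ge|\gamma(x')-\gamma(y)|\ge(\beta/E)\,e^{\kappa d_T(x,y)/2}.$$

Consequently the map

$$g(x)=(2E/\beta)\,(Mt_x,\gamma(x))\in\mathbf R^{n-2}$$

satisfies $|g(x)-g(y)|\ge e^{\kappa d_T(x,y)/2}$ for all $x\ne y$. It changes along an edge by at most $20E/\beta^2$. Since $2\ln t\le2\sinh^{-1}(t/2)\le2\ln(1+t)$, Lemma 4 gives

$$\mathcal D_n(B_h)\le\frac2\kappa\ln\frac{21E}{\beta^2}.\tag{11}$$

**Estimating the distortion** The bound on $n$ implies $\kappa h\ge\ln h$. If $\kappa h\ge2\ln h$, then $\psi(h)\ge h+\kappa^{-1}\ln\kappa\ge h/2$. Otherwise, use $E\le1+\kappa e^{\kappa h}$. In both cases $E\le3e^{\kappa h}(\ln h)/h$. Moreover, $1/\kappa\le m/\ln2$ and

$$\frac{\ln h}\kappa=\frac a{a+3}\,m\log_2h\ge m\log_2h-3ma.$$

Substitution in (11) gives

$$\mathcal D_n(B_h)\le2h-2(n-3)\log_2h+O\big(n\sqrt{\log h}\big).\qquad\square$$

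### A.7 Proofs of Theorem 4(a) and Proposition 1

**The embedding** Fix $0\le l\le h$ and put $p=h-l$. Let $\lambda\to\infty$. Implied constants in this subsection may depend on $h$, but not on $\lambda$. Map the vertex $x=(x_1,\dots,x_t)\in\{\pm1\}^t$ to the point $f(x)\in\mathbf H^2$ with polar coordinates

$$r(x)=\lambda(1+\min(t,p)),\qquad\vartheta(x)=\sum_{i=1}^tx_ia_i,\qquad a_i=4^{-i}e^{-\lambda\min(i,\,p+1/2)}.$$

Let $x\ne y$ have depths $t,t'$, and let $x\wedge y$ have depth $i$. Since $a_{j+1}\le a_j/4$, their angular distance lies in $[\frac23a_{i+1},\frac83a_{i+1}]$. By (2),

$$d(f(x),f(y))/\lambda\to\min(t,p)+\min(t',p)-2\min(i,p-\tfrac12).$$

The limit equals one on edges. If $i\ge p$, it equals one and $d_T(x,y)\le2l$. If $i<p$, it is at least $d_T(x,y)/(l+1)$. The limiting distortion is thus at most $\max(2l,l+1)$.

**Horocycle features** Let $v$ have depth $j\ge1$, and put $\omega=f(v)/|f(v)|$. Vertices of $T_v$ are within angle $a_j/3$ of $\omega$. All others are at angle at least $2a_j/3$. Let $H$ be the horoball based at $\omega$ whose boundary meets the circle $r=\lambda(p+1)$ at angular distance $a_j/2$ from $\omega$. By (1), it correctly classifies every vertex of depth at least $p$. In particular, $f$ is separating when $l=h$, so $\mathcal D_2(B_h)\le2h$.

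It remains to count errors at depths $t<p$. If $j>p$, there are none: the threshold of $H$ is less than $e^{-\lambda p}$ for large $\lambda$, whereas these vertices have $q_\omega\ge e^{-\lambda p}$.

Suppose $j\le p$. At most $2^{p-j}$ of these vertices belong to $T_v$. The threshold of $H$ is $O(e^{\lambda(p+1-2j)})$. If $y\notin T_v$ has depth $t<p$ and $y\wedge v$ has depth $j-1-i$, where $i\ge0$, then (1) gives

$$q_\omega(f(y))\gtrsim e^{\lambda(t+1-2j+2i)}.$$

So $f(y)\in H$ forces $t\le p-2i$ for large $\lambda$. For each $i$, there are at most $2^{p-j+1-i}$ such vertices. The total number of errors is at most

$$5\cdot2^{p-j}\le5\cdot2^{-l}|T_v|.$$

Taking $l=\min(h,k+3)$ proves Theorem 4(a). □

**Rescaled features** Take $l=0$, so the distortion tends to one. With $v,j,\omega$ as above, put $R=\lambda(j+1/2)$ and $s=\coth(R/2)$. Then $s>1$ and $s\to1$.

One level set of $y\mapsto\langle y/s,\omega\rangle_H$ is the Euclidean circle with diameter $[\omega/s,s\omega]$. This circle is orthogonal to the unit circle. It is therefore the geodesic perpendicular to the ray towards $\omega$ at distance $R$, and the corresponding superlevel set is

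$$\{1-\tanh r\cos\phi\le1-\tanh R\}.$$

The left side is comparable to $e^{-2r}+\phi^2$. It is $O(e^{-2\lambda(j+1)})$ on $f(T_v)$, and at least a constant times $e^{-2\lambda j}$ at the other vertices. The right side is comparable to $e^{-\lambda(2j+1)}$. This proves Proposition 1. □

### A.8 Proof of Theorem 4(b,c)

For (b), we may assume $k\ge5$. A subtree of height at most $k-3$ has fewer than $2^{k-2}$ vertices, so its classifier makes no errors. The restriction of the embedding to a subtree of height $k-3$ is therefore separating. Apply Theorem 3.

For (c), let $f$ have distortion $D$ and longest edge image $L$. Put $l=\lfloor k/4\rfloor$. The hypothesis makes $l$ large, and we may assume $D\le l$.

**Discarding the errors** Call a subtree of height $l$ a *block*. The classifiers at depths $1,\dots,l$ make at most

$$4l\,2^{-k}\,2^{h+1}<2^{h-2l}$$

errors in total. Each vertex of depth $l$ has $2^{h-2l}$ disjoint blocks below it. For each such vertex, choose a block on which none of these classifiers errs. Let $A$ be the image of the union of the chosen blocks, and put $A_v=A\cap f(T_v)$. For $v$ of depth between $1$ and $l$, some horoball meets $A$ in $A_v$ or in $A\setminus A_v$.

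We claim that the image of some chosen block lies in a shell of width $C(L+\ln l)$. Choose $u$ of depth two such that $A_u$ misses a diametral pair of $A$. If some $v\in T_u$ of depth at most $l$ uses the complement of a horoball, the claim follows from Lemma 2(a,b). We may therefore assume that all these sets $A_v$ are cut out of $A$ by horoballs.

**Paths stay near geodesics** We use the usual proof of the Morse lemma. Let $z_0,\dots,z_N$ be the image of a tree path, let $\Gamma=[z_0,z_N]$, and define $r>0$ by $\cosh r=2D$. At distance at least $r$ from $\Gamma$, nearest-point projection to $\Gamma$ multiplies lengths by at most $1/(2D)$.

Let $z_{i+1},\dots,z_{j-1}$ be a maximal nonempty run of points at distance greater than $r+L$ from $\Gamma$. The broken geodesic from $z_i$ to $z_j$ stays at distance at least $r$ from $\Gamma$. Hence

$$(j-i)L/D\le d(z_i,z_j)\le2(r+L)+(j-i)L/(2D).$$

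Thus $(j-i)L\le4D(r+L)$, and every point of the path is within $(4D+1)(r+L)$ of $\Gamma$.

Let $o$ be the image of the root. It follows that there is $M\le Cl(L+\ln l)$ such that

$$[f(x),f(y)]\text{ meets }B(o,M)\quad\text{whenever }x\wedge y\text{ has depth at most }l.\tag{12}$$

**Finding the shell** Put $R_v=\max_{z\in A_v}d(o,z)$. Let $a$ be a grandchild of $u$ with the least $R_a$, and let $v$ be the child of $u$ that is not an ancestor of $a$. Below each child of $v$, choose a point of $A$ at distance at least $R_a$ from $o$.

The segment joining these two points lies in the horoball that cuts out $A_v$. By (12), it passes through $B(o,M)$ and extends at least $R_a-M$ in both directions from there. By Lemma 2(b), the horoball contains $B(o,R_a-2M-1)$. Since it misses $A_a$, every point of $A_a$ has distance from $o$ in $[R_a-2M-1,R_a]$. Using (12) again, every $w\in T_a$ of depth less than $l$ satisfies

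$$2R_a-6M-2\le\operatorname{diam}A_w\le2R_a.$$

Descend from $a$ to depth $l-1$, always choosing a child $w$ with the smaller $\operatorname{diam}A_w$. At some step, the diameter drops by at most $(6M+2)/(l-5)$. Lemma 2(c) now proves the claim.

**Counting in the shell** Write the width of the shell as $C_1(L+\ln l)$. By Lemma 3 and (4), the image diameter $\Delta$ of the block satisfies

$$\sinh(\Delta/2)\le6l^{C_1+1}\sinh\big((1+2C_1)L/2\big).$$

Apply Lemma 5 with $p=l$, $K=6l^{C_1}$ and $\sigma=L/D$. It gives

$$(1+2C_1)D\ge2l-Cn\ln l.$$

The right side is at least $l$ when the constant in the hypothesis $k\ge Cn\ln k$ is large enough. □
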